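# Learning Planning Domains from Non-redundant Traces with Missing Actions: NEXP- and EXPSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain learning asks for an action model that explains observed plans. When the plans are assumed to be non-redundant and all of their actions are recorded, the variants studied by Bachor, Behnke, and Dekker lie in $\Sigma_2^{\mathrm P}$. We show that a single stretch of unrecorded actions makes the problem provably intractable. For propositional STRIPS, it becomes NEXP-complete under perfect justification and EXPSPACE-complete under greedy justification. This holds whether the recorded steps come with complete states or with none, and whether or not the learner may invent state variables. Over a given set of variables, both the weaker assumption of well-justification and the stronger assumption of optimality keep the problem in PSPACE.

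The proof rests on two results of independent interest. First, deciding whether an action occurs in some perfectly (greedily) justified solution of a *known* planning task is already NEXP-complete (EXPSPACE-complete). Second, for a class of domains that contains our hard instances, polynomially many justified plans determine the executable action sequences exactly, without any state information.

## Introduction

A planner needs a *domain* that describes the preconditions and effects of its actions. *Domain learning* tries to recover this description from observed behavior. Valid plans alone never show that an action has a precondition. Bachor and Behnke (2024) therefore proposed to assume that the observed plans are *justified*, i.e. free of redundant actions in one of the senses of Fink and Yang (1992). For fully observed traces, they proved that the existence of a suitable domain is in P for well-justification and coNP-complete for perfect justification. They named incomplete observation as the next step and reported a preliminary analysis in which optimality behaves like perfect justification. Bachor, Dekker, and Behnke (2025) then dropped the state observations. Their problems, too, lie in $\Sigma_2^{\mathrm P}$.

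Both papers assume that the observer records every action. Logs often have gaps, however. The established way to handle gaps of unknown length is to let a classical planner fill them. This is done for domain learning by Aineto, Jiménez Celorrio, and Onaindia (2019), and for recognizing the goals of optimal agents by Ramírez and Geffner (2009). It is natural to ask whether non-redundancy can be exploited in the same way.

In this work, we show that this is impossible for greedy justification, and impossible for perfect justification unless PSPACE = NEXP. Table 1 summarizes the results. Its rows are ordered from the weakest assumption to the strongest. The hardest row belongs to a property that can be checked for a given plan in polynomial time.

| Assumption | Checking a given plan | Relevance of an action | Learning with gaps |
|---|---|---|---|
| well-justified | in P | PSPACE-complete | PSPACE-complete† |
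| greedily justified | in P | **EXPSPACE-complete** | **EXPSPACE-complete** |
| perfectly justified | coNP-complete | **NEXP-complete** | **NEXP-complete** |
| optimal | coNP-complete | PSPACE-complete | in PSPACE† |

*Table 1: The results on checking a plan are known (Fink and Yang 1992; Lin et al. 2024). Entries marked † assume that the set of state variables is given.*

## Problem Definition

We use STRIPS (Fikes and Nilsson 1971) without negative preconditions or conditional effects, as do Bachor and Behnke (2024).

**Definition 1.** A *domain* $\delta$ consists of finite sets $A$ of *actions* and $V$ of *variables*, and of sets $\mathrm{pre}(a),\mathrm{del}(a),\mathrm{add}(a)\subseteq V$ for each $a\in A$ such that $(\mathrm{pre}(a)\cup\mathrm{del}(a))\cap\mathrm{add}(a)=\emptyset$. We say that $a$ *requires*, *deletes*, and *adds* the members of these sets, and that it *mentions* all of them.

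### Planning

A *state* is a set $\nu\subseteq V$. The action $a$ is *applicable* in $\nu$ if $\mathrm{pre}(a)\subseteq\nu$, and then $\nu\cdot a:=(\nu\setminus\mathrm{del}(a))\cup\mathrm{add}(a)$. A word $u\in A^*$ is *executable* from $\nu$ if its actions can be applied in order. We write $\nu\cdot u$ for the resulting state. *Lenient execution*, written $\nu\circ u$, skips every action that is not applicable when its turn comes.

**Definition 2.** A *plan* is a non-empty word of actions. Its last action is its *goal action*. It is *valid* if it is executable from the initial state, which is $\emptyset$ unless specified otherwise. A *task* $(\delta,I,\mathtt g)$ specifies an initial state $I$ and a goal action $\mathtt g$. Its *solutions* are the valid plans that end in $\mathtt g$.

### Plan Justification

Let $\pi=\pi_1\cdots\pi_m$ be valid from $I$. A *subplan* of $\pi$ arises by removing any set of positions other than $m$. The *shadow* of a position $p<m$ is the lenient execution of $\pi_1\cdots\pi_{p-1}\pi_{p+1}\cdots\pi_{m-1}$ from $I$. The shadow *succeeds* if $\pi_m$ is applicable in the state that it reaches.

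**Definition 3.** The plan $\pi$ is

- *well-justified* if no subplan of length $m-1$ is valid,
- *greedily justified* if no shadow succeeds,
- *perfectly justified* if no proper subplan is valid,
- *optimal* if no shorter valid plan ends in $\pi_m$.

Each property implies those above it. The first three are due to Fink and Yang (1992). Greedy justification is the test behind the Action Elimination procedure of Nakhost and Müller (2010). We let $J$ range over the four properties and speak of *$J$-plans*.

As an example, let $\mathtt a$ add $y$, let $\mathtt b$ add $z$, and let both delete $x$. Let $\mathtt c$ require and delete $y$ and $z$ and add $x$, and let $\mathtt g$ require $x$. From $I=\{x\}$, the plan $\mathtt{abcg}$ is greedily justified, since every shadow loses $x$ for good. It is not perfectly justified, since $\mathtt g$ alone is valid. In particular, a greedily justified plan can revisit a state.

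### Domain Learning

**Definition 4.** A *record* $(a,T,F)$ consists of an action and two sets of variables. An *observation* is a sequence of records and *gaps* $*$ that ends in a record. Given a set $H$ of actions that may go unrecorded, a *completion* replaces every gap by a word over $H$ and every record by its action. It *matches* the observation in a domain if it is valid and, for each record $(a,T,F)$, the state after that step contains $T$ and is disjoint from $F$.

As in the work of Bachor and Behnke, the initial state and goal of an observed plan are represented by dedicated actions. The set $H$ allows us to keep such auxiliary actions out of the gaps.

**Definition 5 (Domain Learning with Gaps).** We are given a set of actions, a subset $H$, a set $X$ of variables, and a set of observations over them. Decide whether there is a domain over these actions in which every observation has a matching completion that is a $J$-plan. In the *closed* variant the domain has exactly the variables $X$. In the *open* variant it may have any number of further variables.

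A closely related question arises when the domain is known.

**Definition 6 (Relevance).** Given a task and an action $\mathtt r$, decide whether $\mathtt r$ is *$J$-relevant*, i.e. occurs in a solution that is a $J$-plan.

Relevance asks whether a learner who watches justified solutions can ever see $\mathtt r$. It is also goal recognition with one observed action, and it describes which actions matter to a top-$k$ planner that returns only non-redundant plans (Salerno et al. 2022). Nebel, Dimopoulos, and Koehler (1997) showed that notions of relevance based on solvability and plan length are PSPACE-hard. We know of no earlier lower bound beyond PSPACE for Definition 5 or 6.

## Preliminary Results

We first show how to verify justification while reading a plan from left to right. We then construct a task whose subplans and shadows run an automaton on the plan itself. Finally, we show how justified plans can force a domain on the learner.

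### Tracking Omissions

**Lemma 1.** Let $u$ be executable from $\nu$. Then $x\in\nu\cdot u$ if and only if the last action of $u$ that adds or deletes $x$ adds it, or there is no such action and $x\in\nu$. Hence $\nu\cdot u$ is determined by $\nu$ and the list of the actions of $u$ in the order of their last occurrences. With $n$ actions, at most $K:=(n+1)^n$ states are reachable from $\nu$. □

For a plan $\pi_1\cdots\pi_m$ valid from $I$, let $\nu_p=I\cdot\pi_1\cdots\pi_p$. For a set $R$ of states, let $R\cdot a$ consist of all $\nu\cdot a$ with $\nu\in R$ and $a$ applicable in $\nu$, and let $R\circ a=\{\nu\circ a\mid\nu\in R\}$. Put $R_0=\emptyset$ and

$$R_p=\{\nu_{p-1}\}\cup\begin{cases}R_{p-1}\cdot\pi_p&\text{for well-justification,}\\ R_{p-1}\circ\pi_p&\text{for greedy justification,}\\ (R_{p-1}\cdot\pi_p)\cup R_{p-1}&\text{for perfect justification.}\end{cases}$$

**Lemma 2.** The plan is justified in the respective sense if and only if $\pi_m$ is applicable in no state of $R_{m-1}$. We always have $|R_p|\le K$, and for well-justification $|R_p|\le n+1$. A perfectly justified plan has length at most $K$.

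*Proof.* By induction, $R_p$ is the set of states reached from $I$ by $\pi_1\cdots\pi_p$ with, respectively, one omission, one omission and lenient execution, or at least one omission. This gives the equivalence, and Lemma 1 gives $|R_p|\le K$.

Suppose that we omit one occurrence of an action that occurs again by step $p$, and that the word remains executable. By Lemma 1 it still leads to $\nu_p$. For well-justification, $R_p$ therefore contains at most one state per action besides $\nu_p$.

If $\nu_p=\nu_q$ with $p<q<m$, then positions $p+1,\dots,q$ can be removed. This gives the length bound. □

### Automata and Programs

A *compact automaton* is a deterministic finite automaton whose states are the bit strings of some fixed length. Its initial state is the all-zero string. The transition map of each letter and the set of accepting states are given by Boolean circuits. Any algorithm that reads its input once, with polynomial memory and polynomial time per letter, can be written in this form.

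**Lemma 3.** Given compact automata $G$ and $C$, it is

1. PSPACE-hard to decide whether $L(G)\neq\emptyset$,
2. NEXP-hard to decide whether some $w\in L(G)$ has no subsequence in $L(C)$,
3. EXPSPACE-hard to decide whether some $w\in L(G)$ has no suffix in $L(C)$.

In (3), there are instances of size polynomial in $n$ for which such words $w$ exist and all have length at least $2^{2^n}$.

The proof uses the method of Meyer and Stockmeyer (1972). Problem (2) is a succinct relative of the comparison of superword closures studied by Bachmeier, Luttenberger, and Schlund (2015).

*Proof.* For (1), let $G$ perform one step of a polynomial-space machine per letter.

For the rest, fix a one-tape Turing machine and an input. Let $N$ be an exponentially large number such that every configuration fits into a row of $N$ letters, including end markers. The scanned cell is annotated with the state and with the transition to be taken next. Halting configurations repeat.

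In a concatenation $z$ of rows, the letters permitted at position $p+N+1$ depend only on $z_pz_{p+1}z_{p+2}$. Call $p$ *faulty* if $z_{p+N+1}$ exists and is not permitted. Call $z$ a *candidate* if it consists of rows with their markers in place, begins with an initial configuration, and contains an accepting state. The accepting computations are exactly the candidates without a faulty position. Counters up to $N^2$ have polynomially many bits, so the following automata are compact.

For (3), take an exponential-space machine. Let $G$ accept the candidates, and let $C$ accept the words whose first position is faulty. The length bound is obtained from a machine that runs through all values of a $2^n$-bit counter before accepting.

For (2), take a nondeterministic machine that halts in fewer than $N$ steps. Let $\ell$ be the number of bits of $N^2$, and let $0$ and $1$ be new letters. Let $G$ accept the words $(01)^\ell z$ in which $z$ is a candidate of length $N^2$. Let $C$ accept the words $pz$ in which $z$ consists of $N^2$ old letters and $p\in\{0,1\}^\ell$ encodes a faulty position of $z$. A subsequence of $(01)^\ell z$ that lies in $L(C)$ must retain all of $z$, and every $p\in\{0,1\}^\ell$ is a subsequence of $(01)^\ell$. So there is no such subsequence exactly if $z$ has no faulty position. □

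We translate automata into actions through an intermediate form. A *program* is a directed graph with a start node and a final node. Each edge carries one of the instructions skip, test $x$, set $x$, or clear $x$, where $x$ is a Boolean *register*. A skip edge may also carry a letter. A test fails if its register is false. A *run* is a path from the start node to the final node along which no test fails. It *spells* the sequence of its letters.

The *lenient traversal* of a list of edges begins at the start node. It takes each listed edge that leaves the current node and does not fail, and ignores the others.

To *subdivide* a program, we replace every edge by a path of three edges. The middle one inherits the instruction and letter, and the other two are plain skip edges. A subdivided program has no self-loops. Two distinct edges share at most one node, and if they share one, then at least one of them is a skip edge.

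**Lemma 4.** From a compact automaton $M$, we can construct in polynomial time a subdivided program $P_M$, a list of edges $\beta_\sigma$ for each letter $\sigma$, and a list $\omega$, such that the following hold for all initial register contents.

1. The runs spell exactly the words of $L(M)$.
2. The lenient traversal of $\beta_{w_1}\cdots\beta_{w_m}\omega$ ends at the final node if and only if $w_1\cdots w_m\in L(M)$.
3. No edge enters the start node or leaves the final node. Exactly one edge enters the final node, and it occurs in the lists only as the last element of $\omega$.
4. The letters on $\beta_\sigma$ form the one-letter word $\sigma$, and $\omega$ carries no letter.

*Proof.* Represent a bit $x$ by two registers $x^0$ and $x^1$. An assignment $z:=\phi(x,y)$ is a decision tree that branches on test $x^0$ and test $x^1$, and then on test $y^0$ and test $y^1$. A branch with result $v$ continues with clear $z^{1-v}$ and set $z^v$. All branches then merge. Constants and copies are treated in the same way.

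An initial section assigns $0$ to all state bits and leads to a node called the hub. For each letter $\sigma$, a section leaves the hub by an edge carrying $\sigma$. It evaluates the transition circuit gate by gate into separate bits, copies the result to the state bits, and returns to the hub. An exit section leaves the hub by a skip edge, evaluates the acceptance circuit, and reaches the final node by testing that the result is $1$. Now subdivide.

Every bit is written before it is read. Hence exactly one branch can be taken at each decision, and the only choices are made at the hub. This gives (1).

Let $\beta_\sigma$ list the initial section and then the section for $\sigma$, each in topological order. Let $\omega$ list the initial section and then the exit section in the same way. Once a traversal has reached the hub, it ignores later copies of the initial section. Statements (2)–(4) follow. □

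### Running an Automaton on the Plan

Given compact automata $G$ and $C$, we construct a task $\mathcal T(G,C)$ with a distinguished action $\mathtt r$. A *driver* chooses a word of $L(G)$ and forces the corresponding lists of *checker* actions into the plan. In the plan itself these actions compute nothing, because the driver supplies their preconditions. A subplan or shadow that has lost the driver, however, uses them to simulate $C$. Letting subplans search for a witness goes back to the NP-hardness proof of Fink and Yang (1992).

Take $P_G$ and $P_C$ with disjoint nodes and registers. From now on, $\beta_\sigma$ and $\omega$ are the lists of $P_C$. Let $k_0$ be the start node of $P_C$ and $\mathtt g$ the edge into its final node.

**The checker.** The *checker variables* are the nodes and registers of $P_C$ and a *flag* $\mathit{on}_e$ for each of its edges $e$. Each edge $e$ from $k$ to $k'$ is a *checker action*. It requires $k$ and $\mathit{on}_e$, deletes $k$, adds $k'$, and performs its instruction. To perform test $x$, set $x$, or clear $x$ means to require, add, or delete $x$, respectively.

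**The driver.** We use three *routines*, which are sequences of instructions on checker variables.

- call$(e)$, for an edge $e$ of $P_C$ from $k$ to $k'$: set the register tested by $e$, if any; set $\mathit{on}_e$; set $k$; test $k'$; clear $k'$; clear $\mathit{on}_e$.
- fork: set $k_0$; set all flags, $\mathit{on}_{\mathtt g}$ last; clear all flags, $\mathit{on}_{\mathtt g}$ first; test $k_0$; clear $k_0$.
- finish: clear all registers of $P_C$, and also those of $P_G$; set $\mathit{on}_{\mathtt g}$; set the source node of $\mathtt g$.

In $P_G$, replace each edge that carries a letter $\sigma$ by a path that performs fork and then call$(e)$ for each $e$ in $\beta_\sigma$. To the final node, attach a path that performs fork, then call$(e)$ for each $e\ne\mathtt g$ in $\omega$, and then finish. Subdivide, and discard the very last skip edge. The result is the driver graph.

Every node $k$ of the driver graph has two *control variables* $h_k$ and $t_k$. Every edge $e$ from $k$ to $k'$ has two *driver actions*:

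| Action | requires | deletes | adds | performs the instruction of $e$ |
|---|---|---|---|---|
| $\mathrm{lead}_e$ | $h_k,\ t_k$ | $t_k$ | $h_{k'}$ | yes |
| $\mathrm{trail}_e$ | $h_k$ | $h_k$ | $t_{k'}$ | no |

The last edge of finish is an exception and has no trail action. Its lead action is $\mathtt r$. The initial state is $I=\{h_s,t_s\}$, where $s$ is the start node of the driver graph. The goal action is $\mathtt g$.

The construction takes polynomial time. Every action has at most three preconditions and at most three effects. In an executable word, a routine lasts from the lead of its first instruction to the lead of its last.

**Lemma 5.** Consider any word that is executable from $I$.

1. Up to its last lead, its driver actions are $\mathrm{lead}_{e_1}\mathrm{trail}_{e_1}\cdots\mathrm{lead}_{e_{q-1}}\mathrm{trail}_{e_{q-1}}\mathrm{lead}_{e_q}$ for a path $e_1\cdots e_q$ from $s$.
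2. Outside the routines, no flag and no checker node is present. A completed call$(e)$ contains exactly one checker action, namely $e$. A completed fork contains none. During finish, no checker node is present before $\mathtt r$.

Moreover:

3. Every solution that contains $\mathtt r$ has the form $u\,\mathtt{rg}$, where $u$ contains neither $\mathtt r$ nor $\mathtt g$. For some $w=w_1\cdots w_m\in L(G)$, its forks and checker actions occur in the order
$$\text{fork}\ \ \beta_{w_1}\ \cdots\ \text{fork}\ \ \beta_{w_m}\ \ \text{fork}\ \ \omega .$$
We say that the solution *spells* $w$. Every $w\in L(G)$ is spelled by such a solution, and the state after $\mathtt r$ is the same in all of them.

*Proof.* (1) Call a state *stuck* if it contains at most one $h$-variable and no pair $h_k,t_k$. No lead is applicable in a stuck state, and a trail removes its last $h$-variable. So a stuck state stays stuck.

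Suppose the control variables present are $h_k,t_k$. A trail produces a stuck state. A lead along an edge $e$ to $k'$ produces $h_k,h_{k'}$, and the next driver action must then be a trail. The action $\mathrm{trail}_e$ produces $h_{k'},t_{k'}$. Any other trail produces $h_{k'},t_j$ with $j\ne k'$, or $h_k,t_j$ with $j\neq k$, because no other edge joins $k$ and $k'$. These states are stuck.

(2) We use induction along the path. Initially no flag and no checker node is present.

During call$(e)$, the only flag is $\mathit{on}_e$, so no other checker action is applicable. The action $e$ can be executed only after set $k$. It can be executed only once, since it deletes $k$, and test $k'$ forces it. The routine then removes $k'$ and the flag.

During a fork, the first checker action would delete $k_0$, and no checker action adds $k_0$. Before test $k_0$, this would prevent completion. After the test, no flag is present. The statement on finish is immediate.

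(3) Only leads mention the registers of $P_G$. So a path that reaches $\mathtt r$ comes from a run of $P_G$, which spells a word $w\in L(G)$. The displayed order follows from (2).

After $\mathtt r$, the state consists of $\mathit{on}_{\mathtt g}$, the source of $\mathtt g$, and the $h$-variables of the two ends of the last driver edge. Only $\mathtt g$ is applicable, and afterwards nothing is.

Conversely, given $w\in L(G)$, follow a run that spells $w$ and execute $e$ directly after set $k$ in each call$(e)$. □

**Lemma 6.** A solution $u\,\mathtt{rg}$ that spells $w$ is greedily justified if and only if no suffix of $w$ is in $L(C)$.

*Proof.* Let $p$ be any position but the last, and let $\nu$ be the state before it.

*Claim: After position $p$, the shadow of $p$ executes no driver action that changes a checker variable.*

Only leads with an instruction other than skip change checker variables. We distinguish three cases by the omitted action.

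- It is $\mathrm{lead}_e$. The next driver action, if there is one, is $\mathrm{trail}_e$. The shadow executes it and loses its only $h$-variable.
- It is $\mathrm{trail}_e$, with $e$ from $k$ to $k'$. The shadow has $h_k,h_{k'}$ and no $t$-variable, so it skips the next lead. The following trail, if there is one, leaves it with $h_k,t_j$ for some $j\ne k$.
- It is the checker action $e$ of some call$(e)$. The shadow may still execute the driver actions of some skip edges. It then skips the lead of test $k'$ and loses its only $h$-variable to the corresponding trail.

In each case the shadow gets stuck, or the plan ends, before a further instruction is performed. This proves the claim.

On the checker variables, the shadow therefore starts from $\nu$ and leniently executes the remaining checker actions. These do not change flags, so it can succeed only if $\mathit{on}_{\mathtt g}\in\nu$. This happens only during finish or during a fork.

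During finish, $\nu$ contains no checker node, and the shadow fails. During the $i$-th fork, where $1\le i\le m+1$, a state with $\mathit{on}_{\mathtt g}$ contains all flags and has $k_0$ as its only checker node. The shadow then performs the lenient traversal of $\beta_{w_i}\cdots\beta_{w_m}\omega$. By Lemma 4, it succeeds if and only if $w_i\cdots w_m\in L(C)$. Every fork has a position of this kind, namely the lead of clear $\mathit{on}_{\mathtt g}$. □

**Lemma 7.**

1. If a solution avoids $\mathtt r$, then the sequence of letters on its checker actions has a subsequence in $L(C)$.
2. The action $\mathtt r$ occurs in a perfectly justified solution if and only if some $w\in L(G)$ has no subsequence in $L(C)$.

*Proof.* (1) Before the final $\mathtt g$, both $\mathit{on}_{\mathtt g}$ and a checker node are present. By Lemma 5, the driver has stopped inside a fork, before clear $\mathit{on}_{\mathtt g}$. Since setting $k_0$ in this fork, it has changed no checker node and no register. The checker actions from that point on thus form a run of $P_C$, which spells a word of $L(C)$.

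(2) Let a solution $u\,\mathtt{rg}$ spell $w$, and let $w'\in L(C)$ be a subsequence of $w$. Keep the solution up to set $\mathit{on}_{\mathtt g}$ in the first fork. From there on, keep only the edges taken by the lenient traversal of the lists for the letters of $w'$, followed by $\omega$. By Lemma 4 this is a valid subplan. It omits $\mathtt r$, so the solution is not perfectly justified.

Conversely, let $w\in L(G)$ have no subsequence in $L(C)$, and take a solution that spells $w$. The letters on its checker actions form $w$. By (1), each of its valid subplans contains $\mathtt r$. A shortest one is perfectly justified. □

### Encoding a Domain without States

Bachor and Behnke (2024, Lemma 7) encode the effects of a domain in a fully observed trace. That trace enforces the preconditions only in the most restrictive consistent domain. With gaps this is not enough, since a learner could drop preconditions to make a gap easier to fill. Moreover, a learner who may invent variables could use them to invalidate inconvenient subplans.

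We exclude both possibilities using justification alone. The observation that justification can reveal unobserved variables is due to Bachor, Dekker, and Behnke (2025).

**Definition 7.** A domain is *sparse* if

- (a) $|\mathrm{del}(b)\cap\mathrm{pre}(a)|\le1$ for all actions $a,b$, with equality if $a=b$, and
- (b) whenever an action $c$ adds a variable that an action $d$ requires or deletes, $c$ and $d$ mention no other common variable.

**Lemma 8.** The domain of $\mathcal T(G,C)$ is sparse.

*Proof.* Every action deletes exactly one of its own preconditions. Two leads with the same source $k$ share exactly $h_k$ and $t_k$. They add neither and delete only $t_k$, so they satisfy (a) and (b).

Any other two distinct actions share at most one variable. For two checker actions, two leads, or two trails, this holds because the graphs are subdivided. A lead from $k$ to $k'$ could share both variables of a trail only if that trail went from $k$ or $k'$ to $k$, and there is no such edge. A checker action and a driver action can share only the operand of the driver's instruction. □

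**Theorem 1.** Let $\delta$ be a sparse domain with actions $A$ and variables $V$, and let $\emptyset\ne B\subseteq A$. In polynomial time we can construct a set $S$ of plans and a domain $\delta^*$, whose actions include $A$ and two new actions $\mathtt i$ and $\mathtt f$, with the following properties.

1. Every plan in $S$ is valid and perfectly justified in $\delta^*$.
2. Let $\delta'$ be any domain, over any variables, in which every plan in $S$ is valid and well-justified. For $u\in A^*$, the plan $\mathtt iu$ is valid in $\delta'$ if and only if $u$ is executable in $\delta$ from the state $V$. If this is the case and $u$ contains every action of $B$, then $\mathtt iu\mathtt f$ is valid in $\delta'$.
3. In $\delta^*$, the plan $\mathtt iu\mathtt f$ with $u\in A^*$ is valid only if $u$ contains every action of $B$. The state after $\mathtt iu$ is determined by $V\cdot u$, the last action of $u$, and the set of members of $B$ that occur in $u$.

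*Proof.* Throughout, $\mathrm{pre}$, $\mathrm{del}$, and $\mathrm{add}$ refer to $\delta$. The set $S$ consists of the following plans, where $a,b,c$ range over $A$ and all $\mathtt i_u$ and $\mathtt f_a$ are new actions.

- **(S1)** $\mathtt i\,a$.
- **(S2)** $\mathtt i_u\,u\,\mathtt f_a$, for $u=ba$ if $\mathrm{del}(b)\cap\mathrm{pre}(a)=\emptyset$, and for $u=bca$ if $\mathrm{del}(b)\cap\mathrm{pre}(a)\cap\mathrm{add}(c)\neq\emptyset$.
- **(S3)** $\mathtt i_b\,b\,\mathtt f$.
- **(S4)** For each triple $(b,x,a)$ with $x\in\mathrm{del}(b)\cap\mathrm{pre}(a)$, the two plans
$$\mathtt j\,b\,\mathtt j\,\rho\,a\,\mathtt f\qquad\text{and}\qquad\mathtt j\,b\,\rho\,\mathtt j\,a\,\mathtt f .$$
Here $\rho=s_0c_1s_1\cdots c_ms_m$, where $c_1,\dots,c_m$ are the actions of $A$ that do not mention $x$, and $s_0,\dots,s_m$ are new *separator* actions for this triple. The action $\mathtt j$ is $\mathtt i_{b\rho a}$.
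- **(S5)** One plan obtained from $\mathtt i\,b_1\,\mathtt i\,b_2\cdots\mathtt i\,b_q\,\mathtt f$, where $B=\{b_1,\dots,b_q\}$, by removing occurrences of $\mathtt i$ one at a time until no further one can be removed without losing validity in $\delta^*$.

Besides $V$, the domain $\delta^*$ has variables $\mathit{first}_a$ and $\mathit{last}_a$ for $a\in A$, and $\mathit{did}_c$ for every $c$ that is in $A$ or is a separator. Its actions are as follows.

- An action $a\in A$ behaves on $V$ as in $\delta$. It adds $\mathit{first}_a$, $\mathit{last}_a$, and $\mathit{did}_a$. For every other $b\in A$, it requires $\mathit{first}_b$ and deletes $\mathit{last}_b$.
- A separator $s$ for $(b,x,a)$ requires $\mathit{first}_b$, deletes $\mathit{did}_a$, and adds $\mathit{did}_s$ and $V\setminus\{x\}$.
- The action $\mathtt i_u$ adds $V$, every $\mathit{first}_a$ except that of the first action of $u$, and every $\mathit{did}_c$ with $c$ not in $u$.
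- The action $\mathtt i$ adds $V$, every $\mathit{first}_a$, and every $\mathit{did}_c$ with $c\notin B$.
- The action $\mathtt f$ requires all $\mathit{did}$-variables. The action $\mathtt f_a$ requires these and $\mathit{last}_a$.

There are no other preconditions or effects. Property (3) is immediate.

**(1)** By sparsity (a), every action of $A$ has a precondition. So in each plan of $S$, a valid subplan that keeps the second position must keep the first. This settles (S1). It also settles (S3), where $b$ is needed for $\mathit{did}_b$.

In (S2), the word $ba$ is executable from $V$, and $b\ne a$ by (a). For $bca$, let $x$ be the common variable. Then $c\notin\{a,b\}$. By (b), $b$ deletes no precondition of $c$, and $c$ deletes none of $a$. By (a), $x$ is the only precondition of $a$ that $b$ deletes, and $c$ restores it. So the plans are valid. A valid subplan keeps the second action of $u$ for its $\mathit{did}$-variable, and hence the first action of $u$ for $\mathit{first}_b$. If $u=bca$, it also keeps the final $a$, since $c$ deletes $\mathit{last}_a$.

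In (S4), the separators restore $V\setminus\{x\}$ and the second $\mathtt j$ restores $x$. So both plans are valid. A valid subplan keeps all of $\rho$ for the $\mathit{did}$-variables. It keeps $b$ because $s_0$ requires $\mathit{first}_b$, and it keeps the final $a$ because $s_m$ deletes $\mathit{did}_a$. It then needs the second $\mathtt j$ to restore $x$. This argument includes the case $a=b$.

In (S5), every member of $B$ is needed. Reinserting $\mathtt i$ never destroys validity, as it has neither preconditions nor deletions. So if several occurrences of $\mathtt i$ could be removed, a single one could.

**(2)** We prove three claims about $\delta'$.

*Claim: If $u$ is executable from $V$ in $\delta$, then $\mathtt iu$ is valid in $\delta'$.*

By (S1), $\mathtt i$ is applicable in $\emptyset$ and adds all $\delta'$-preconditions of the actions in $A$. Suppose that $\mathtt iu$ first fails at an action $a$ that lacks the variable $y$. Then, in $\delta'$, an earlier action $b$ of $u$ deletes $y$, and no action between the two adds it.

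If $\mathrm{del}(b)\cap\mathrm{pre}(a)=\emptyset$, this contradicts the validity of the plan (S2) for $ba$. Otherwise, executability in $\delta$ yields an action $c$ between $b$ and $a$ that restores the common variable in $\delta$. The plan (S2) for $bca$ is valid in $\delta'$, so $c$ adds $y$ in $\delta'$. This is again a contradiction.

*Claim: If $\mathtt iu$ is valid in $\delta'$, then $u$ is executable from $V$ in $\delta$.*

First fix a triple $(b,x,a)$ from (S4) and argue in $\delta'$. As $\mathtt jb\mathtt j\rho a\mathtt f$ is well-justified, the plan $\mathtt jb\rho a\mathtt f$ is invalid. Its prefix $\mathtt jb\rho$ is valid, being a prefix of the second plan in (S4). So it first fails at the final $a$ or at $\mathtt f$, for lack of some variable $y$.

In $\mathtt jb\mathtt j\rho a\mathtt f$, the variable $y$ is present at the corresponding step. By Lemma 1, no action from the beginning of $\rho$ until just before that step adds or deletes $y$. Thus $y$ is absent after $\mathtt jb$ and present after $\mathtt jb\mathtt j$. Hence $\mathtt j$ adds $y$, and therefore $b$ deletes $y$. By (S3), $\mathtt f$ does not require $y$. We have found a variable $y$ of $\delta'$ that $b$ deletes, that $a$ requires, and that none of $c_1,\dots,c_m$ adds.

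Now suppose that $u$ is not executable from $V$ in $\delta$. Let $a$ be the first action that fails, $x$ a missing precondition, and $b$ the last earlier action that deletes $x$. No action between $b$ and $a$ deletes or adds $x$. None requires it either, since $a$ is the first to fail. So all these actions are among the $c_1,\dots,c_m$ of the triple $(b,x,a)$. The variable $y$ of this triple makes $\mathtt iu$ invalid in $\delta'$.

*Claim: If $\mathtt iu$ is valid in $\delta'$ and $u$ contains every action of $B$, then $\mathtt iu\mathtt f$ is valid in $\delta'$.*

By (S5), each $\delta'$-precondition of $\mathtt f$ is added by $\mathtt i$ or by a member of $B$. By (S3), no action of $A$ deletes it. □

## Computational Complexity

We now prove the entries of Table 1, beginning with a known domain.

**Theorem 2.** Relevance is NEXP-complete for perfect justification, EXPSPACE-complete for greedy justification, and PSPACE-complete for well-justification and for optimality. Hardness holds even if every action has at most three preconditions and three effects.

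*Proof.* **Membership:** For perfect justification, guess a solution of length at most $K=2^{O(n\log n)}$ that contains $\mathtt r$, and verify it with Lemma 2 in exponential time.

For greedy justification and well-justification, guess the solution one action at a time. Store only $\nu_p$, $R_p$, and whether $\mathtt r$ has occurred. By Lemma 2 this takes exponential and polynomial space, respectively.

For optimality, guess the solution one action at a time and count its length, which is at most $K$. Then check in polynomial space that no shorter solution exists (Bylander 1994). In the last three cases, nondeterminism is removed by the theorem of Savitch (1970).

**Hardness:** Map $(G,C)$ to $\mathcal T(G,C)$ and $\mathtt r$. For perfect justification, combine Lemmas 3(2) and 7(2). For greedy justification, combine Lemmas 3(3), 5(3), and 6.

For the other two properties, let $L(C)=\emptyset$. By Lemma 7(1), every solution contains $\mathtt r$. A solvable task has an optimal solution, and that solution is also well-justified. By Lemma 5(3), $\mathtt r$ is therefore relevant if and only if $L(G)\ne\emptyset$. Apply Lemma 3(1). □

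### Domain Learning with Gaps

**Theorem 3.** In both the closed and the open variant, domain learning with gaps is NEXP-complete for perfect justification and EXPSPACE-complete for greedy justification. The closed variant is PSPACE-complete for well-justification and in PSPACE for optimality.

All hardness results hold for inputs with a single gap. They hold if every record carries its complete state, and also if no record carries any state information.

*Proof.* **Membership:** Let there be $n$ actions. A variable has one of five roles for each action: unmentioned, only required, only deleted, required and deleted, or added. Two variables outside $X$ with the same roles agree in every state reachable from $\emptyset$, so one of them can be dropped. In the open variant, $|X|+5^n$ variables therefore suffice.

Guess the domain. Then treat each observation by the algorithm from Theorem 2, following the entries of the observation and checking its records. The bound $K$ does not depend on the number of variables. So the algorithms for perfect and greedy justification still take exponential time and exponential space, respectively. In the closed variant the domain has polynomial size, which gives the two PSPACE bounds.

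**Hardness:** Let $J$ be one of the three kinds of justification. We reduce from the $J$-relevance of $\mathtt r$ in $\mathcal T(G,C)$. Let $H$ be the set of actions of this task and $V$ its set of variables.

For each $x\in V\setminus I$, introduce an action $\mathtt d_x$ that requires and deletes $x$ and does nothing else. These actions mention one variable each, so the extended domain $\delta$ is sparse by Lemma 8. Let the word $d$ list them once each. Then $V\cdot d=I$.

Apply Theorem 1 to $\delta$, with $B$ consisting of $\mathtt g$ and all $\mathtt d_x$. The observations are the plans of $S$ together with

$$\mathtt i\ \ d\ \ *\ \ \mathtt r\ \ \mathtt g\ \ \mathtt f .$$

For now the records carry no state information. In the closed variant, $X$ is the set of variables of $\delta^*$.

Let $\delta'$ be any domain in which the plans of $S$ are valid and well-justified, and let $v\in H^*$. Theorem 1(2) gives

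$$\mathtt i\,d\,v\ \text{ is valid in }\delta'\iff v\text{ is executable from }I\text{ in }\mathcal T(G,C).\tag{1}$$

It also shows that $\mathtt f$ can be appended if this holds and $v$ contains $\mathtt g$. Applying (1) step by step, we see that the lenient execution of a word over $H$ skips the same positions in $\delta'$, after $\mathtt id$, as in the task.

*Claim: If the observations can be explained, then $\mathtt r$ is $J$-relevant.*

Let $\delta'$ be the explaining domain and $\mathtt i\,d\,u\,\mathtt{rgf}$ the completion. The plans of $S$ are well-justified in $\delta'$, so $u\,\mathtt{rg}$ is a solution by (1).

Every valid subplan $v\mathtt g$ of this solution yields a valid subplan $\mathtt i\,d\,v\,\mathtt{gf}$ of the completion with the same omissions. Every successful shadow of the solution yields a shadow of the completion that executes the same actions of $H$, including $\mathtt g$, and therefore succeeds. Since the completion is a $J$-plan, so is $u\,\mathtt{rg}$.

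*Claim: If $\mathtt r$ is $J$-relevant, then $\delta^*$ explains the observations.*

The plans of $S$ are perfectly justified in $\delta^*$. Let $u\,\mathtt{rg}$ be a solution that is a $J$-plan, and fill the gap with $u$. This completion is valid, and every member of $B$ occurs in it exactly once by Lemma 5(3).

By Theorem 1(3), every valid subplan keeps $d$ and $\mathtt g$, and hence also $\mathtt i$. By (1), it corresponds to a valid subplan of $u\,\mathtt{rg}$ with the same omissions. This settles well-justification and perfect justification.

The actions executed by a successful shadow, followed by $\mathtt f$, form a valid subplan. So such a shadow would belong to a position of $u\mathtt r$ and would execute $\mathtt g$. The corresponding shadow of $u\,\mathtt{rg}$ would then succeed as well. This settles greedy justification.

It remains to add state information. By Lemma 5(3) and Theorem 1(3), the states of $\delta^*$ after $\mathtt r$, $\mathtt g$, and $\mathtt f$ do not depend on $u$, and they can be read off from the construction. The states of all other records are obtained by simulation. We may thus annotate every record with its complete state in $\delta^*$, or with any part of it. The second claim remains true, and the proof of the first does not use the annotations. □

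**Corollary 1.** The following hold for relevance and for domain learning with gaps.

1. Under perfect justification, the problem is not in NP. It has no polynomial-time reduction to STRIPS plan existence unless PSPACE = NEXP.
2. Under greedy justification, the problem is not in PSPACE, so no such reduction exists. There are positive instances of size polynomial in $n$ in which every witnessing solution, or every filling of the gap that yields an explanation, has at least $2^{2^n}$ actions.

*Proof.* STRIPS plan existence is in PSPACE (Bylander 1994), and the hierarchy theorems give NP ≠ NEXP and PSPACE ≠ EXPSPACE.

For the length bound, use the last statement of Lemma 3. By Lemma 6 and the first claim in the proof of Theorem 3, every witness gives a solution $u\,\mathtt{rg}$ that spells a word $w$ without a suffix in $L(C)$. Then $|u|\ge|w|\ge 2^{2^n}$. □

## Conclusion

One gap raises the complexity of learning from perfectly justified plans to NEXP, and that of learning from greedily justified plans to EXPSPACE. Neither observing the states nor knowing the domain removes this difficulty. In particular, optimality and perfect justification have different complexities once actions are missing, unless PSPACE = NEXP.

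The proofs explain why the order of difficulty differs from the order of strength. Optimality depends only on the length of a valid plan. Under well-justification, an omission is forgotten as soon as the omitted action recurs. Under perfect justification, the subplans of an exponentially long plan can test exponentially many constraints on it. Greedy shadows can do the same, and they also allow the plan to revisit states, so that together they act as an exponentially large memory.

Theorem 1 gives a positive answer to the question of how much non-redundancy can reveal. With the help of auxiliary actions, a small set of justified plans fixes the executable action sequences of a sparse domain without negative examples or observed states.

We have not proved a matching lower bound for learning under optimality, nor classified the open variant for well-justification and optimality. Our learning instances also use the set $H$ to keep auxiliary actions out of the gap, a restriction that Theorem 2 does not need. Removing it, and extending the classification to parametrized actions, are natural next steps.
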